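# A Sharp Sample-Size Threshold for Batch-wise Variational Variable Selection under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch-wise variational algorithm of Huang, Wang and Liang (2016) for spike-and-slab regression is consistent after one step, under a condition that fails for every design in general position with more features than observations. We ask what the later steps do once the algorithm's early freezing rule is removed. We work with a normalized Gaussian design, $n^{1+\varepsilon}\le p=e^{o(n)}$, a diffuse slab, a log-odds penalty $L=\ell\log p$ with $\ell>1$, and a beta-min condition. For coefficients $|\beta_1|\ge\dots\ge|\beta_s|>0$, selection has a sharp threshold at
$$n^*=\max_{0\le k<s}\Big\{k+2L\,\frac{\sigma^2+\sum_{j>k}\beta_j^2}{\beta_{k+1}^2}\Big\}.$$
Above it, the variational distribution concentrates on the true model after logarithmically many iterations. Below it, no iterate selects the true model. This holds for the original updates when $s=o(n)$. It holds for all $s\le(1-\varepsilon)n$ after a degrees-of-freedom correction. When $p$ is superpolynomial in $n$, the corrected algorithm attains the minimax sample size, to an arbitrarily small relative margin, over classes of polynomially bounded signals defined by their rate of decay.

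## 1. Introduction

Consider the linear model $y=X\beta+e$ with $n$ observations, $p$ features and $s$ nonzero coefficients. Variable selection asks for the set $S=\{j:\beta_j\ne0\}$. Among penalized methods the Lasso is well understood: under Gaussian design it needs about $2s\log(p-s)$ observations, however large the coefficients are (Wainwright, 2009).

The Bayesian alternative puts a spike-and-slab prior on $\beta$, and is often computed by variational Bayes (VB), following Carbonetto and Stephens (2012). Most of its theory concerns a maximizer or near-maximizer of the variational objective, with $s\log p$ small relative to $n$ (Ray and Szabó, 2022; Huang, Zhang and Zhang, 2026; Li, Golub and Lu, 2026). Less is known about the iterates. Ormerod, You and Müller (2017) treat fixed $p$, and Pati (2026) studies local stability for $p\le n$.

Huang, Wang and Liang (2016), henceforth HWL, proposed a *batch-wise* algorithm. It starts with all variables included, solves for all the means at once, and may replace the factor $n$ in the variational variances by a number $a_n$. They prove consistency after one step, with $p$ allowed to grow exponentially. Their identification condition, however, requires the span of the relevant columns to meet the span of the irrelevant columns only at zero. For columns in general position this forces $p\le n$.

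This raises two questions. What do the later steps accomplish on an ordinary design with $p\gg n$? And what should $a_n$ be?

We answer both for Gaussian designs. The variance estimate acts as a moving threshold: strong variables enter, the estimate falls, and weaker variables become visible. This cascade reaches the last variable when $n$ exceeds $n^*$, and stops permanently when $n$ is below $n^*$. Taking $a_n$ to be the residual degrees of freedom extends the result to $s$ proportional to $n$. For decaying coefficients, $n^*$ can be of order $s$ rather than $s\log p$.

The closest earlier work is in information theory. Fletcher, Rangan and Goyal (2012) introduced the ratio of a coefficient's power to the power remaining after it. They gave a sufficient condition resembling $n>n^*$ for a one-pass detector that is *told the order* of the potential coefficient magnitudes. Joseph and Barron (2014) used successive decoding to reach channel capacity with known, exponentially decaying amplitudes. Thresholds proportional to the residual norm appear in Donoho et al. (2012). Takeuchi (2024) found the threshold for vanishing squared error of Bayesian message passing, with i.i.d. amplitudes of known law and $n\asymp s\log(p/s)$.

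Our results need no knowledge of the order, the amplitudes, $s$ or $\sigma$. They cover deterministic signals and proportional sparsity, and the converse holds for all iterations at once. To our knowledge, this is the first sharp selection threshold for the iterates of a spike-and-slab VB algorithm with $p\gg n$.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $[k]=\{1,\dots,k\}$. The vector $v_T$ is $v$ with its entries outside $T$ set to zero, and $X_T$ is the matrix of columns in $T$. The constants $c,C>0$ may change from line to line. They, and all $o(1)$ terms, are deterministic and do not depend on the iteration number.

## 2. Variational Approximation

### 2.1 The Model

The columns $X_j$ are independent and uniform on the sphere of radius $\sqrt n$. This is a Gaussian design with normalized columns. The noise $e\sim N(0,\sigma^2I)$ is independent of $X$, and $\sigma$ is fixed.

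The prior is that of HWL. Each coefficient is zero with probability $1-\theta$ and $N(0,v_1\sigma^2)$ otherwise, with $\sigma^2\sim\mathrm{IG}(\nu/2,\nu\lambda/2)$ and $\theta\sim\mathrm{Beta}(\alpha_1,\alpha_2)$. The variational distribution makes the coefficients independent. The $j$-th is normal with mean $\mu_j$ with probability $\phi_j$, and is zero otherwise.

### 2.2 Algorithm A: Batch-wise VB without Freezing

For $a>0$ and $\Phi=\operatorname{diag}(\phi)$, define
$$Q_a(\phi,\mu)=\|y-X\Phi\mu\|^2+\sum_j\{a(1-\phi_j)+1/v_1\}\phi_j\mu_j^2 .$$
Start from $\phi^{(0)}=(1,\dots,1)$, $a_0=n$ and $\hat\sigma_0^2=\|y\|^2/n$. With $d_t=a_t+1/v_1$, the updates are
$$\mu^{(t)}=\arg\min_\mu Q_{a_t}(\phi^{(t)},\mu),\qquad 
\operatorname{Logit}\phi_j^{(t+1)}=\frac{d_t(\mu_j^{(t)})^2}{2\hat\sigma_t^2}-L_t,\tag{1}$$
where $L_t=\frac12\log(1+a_tv_1)-\operatorname{Logit}\hat\theta_t$. Thus $\phi_j^{(t+1)}>1/2$ exactly when $|\mu_j^{(t)}|$ exceeds the threshold $\tau_t$ given by
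$$\tau_t^2=2L_t\hat\sigma_t^2/d_t .$$

**Algorithm A** uses HWL's updates. For $t\ge1$,
$$a_t=n,\qquad 
\hat\sigma_t^2=\frac{Q_n(\phi^{(t)},\mu^{(t-1)})+\|\phi^{(t)}\|_1\hat\sigma_{t-1}^2+\nu\lambda}{n+\|\phi^{(t)}\|_1+\nu+2}.$$
(HWL print $\prod_j\phi_j$ for $\|\phi\|_1$ in the denominator. Our proofs cover either version.)

HWL also clip each $\phi_j$ to an interval $[c,1-c]$ and freeze it once it reaches an endpoint. We omit this rule, for the following reason.

**Proposition 1.** *Let $p\ge n^2$, $\log p=o(n)$, $v_1\ge1$ and $\hat\theta_0\le1/2$. Let the first step use any $a_0\le p$ with $a_0v_1\to\infty$. Then, with probability tending to one, $\max_j\phi_j^{(1)}=o(1)$ for every response $y\ne0$. With freezing, the output is therefore the empty model.*

### 2.3 Algorithm B: Correcting the Degrees of Freedom

**Algorithm B** has the same starting point and the same updates (1). For $t\ge1$ it uses
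$$a_t=\max\{n-\|\phi^{(t)}\|_1,\,1\},\qquad \hat\sigma_t^2=Q_{a_t}(\phi^{(t)},\mu^{(t)})/a_t .$$
The correction now enters the means as well as the variances, and $\hat\sigma^2$ is computed after the means are refitted. The same factor appears in the Onsager term of Donoho, Maleki and Montanari (2009) and in the debiased Lasso of Bellec and Zhang (2022). An iteration of either algorithm can be carried out in $O(n^2p)$ operations.

## 3. Asymptotic Analysis

From now on $\beta$ denotes the true vector, labelled so that $S=[s]$ and $|\beta_1|\ge\dots\ge|\beta_s|>\beta_{s+1}=0$. Put
$$R_k=\sigma^2+\sum_{j>k}\beta_j^2,\qquad f(k)=\frac{2LR_k}{n-k},\qquad 
n^*=\max_{0\le k<s}\Big\{k+\frac{2LR_k}{\beta_{k+1}^2}\Big\},$$
with $L$ as in (C4) below. The selected model is $\hat S_t=\{j:\phi_j^{(t)}>1/2\}$. The variational probability of the true model is
$$q_t(S)=\prod_{j\in S}\phi_j^{(t)}\prod_{j\notin S}(1-\phi_j^{(t)}).$$

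### 3.1 An Informal Calculation

Suppose that exactly the $k$ strongest variables are included. The others act as extra noise, so $\hat\sigma^2\approx R_k$. In Algorithm B, $\mu_j\approx\beta_j$ whether or not $j$ is included, and $\tau^2\approx f(k)$. The next variable enters if $\beta_{k+1}^2>f(k)$. Requiring this for every $k<s$ gives $n>n^*$.

This is only a heuristic. The included set depends on the data, the $\phi_j$ are fractional, and the design need not satisfy a restricted isometry property of order $s$.

### 3.2 The General Case

Fix $\varepsilon\in(0,1)$ and $\ell>1$. We use the following conditions.

**(C1)** The design and the noise are as in Section 2.1.

**(C2)** $p\ge n^{1+\varepsilon}$, $\log p=o(n)$ and $1\le s\le(1-\varepsilon)n$. For Algorithm A, in addition, $s=o(n)$.

**(C3)** $v_1\ge1$ and $\|\beta\|^2=o(nv_1)$.

**(C4)** $L=\ell\log p$, and one of the following holds.

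- (i) $\hat\theta_t=\theta$ is fixed, with $\frac12\log(1+nv_1)-\operatorname{Logit}\theta=L$.
- (ii) $\log n=o(\log p)$, $v_1=p^{2(\ell-1)}$ and $\hat\theta_0=1/p$. Thereafter HWL's update $\hat\theta_t=(\|\phi^{(t)}\|_1+\alpha_1-1)/(p+\alpha_1+\alpha_2-2)$ is used, with fixed $\alpha_1>1$ and $\alpha_2\ge1$.

**(C5)** $\sqrt{n-s}\,|\beta_s|/\sigma\ge(1+\varepsilon)(\sqrt{2L}+\sqrt{2\log s})$.

Under (C4), $L_t=(1+o(1))L$ at $t=0$, and also whenever $\|\phi^{(t)}\|_1\le(1-\varepsilon/2)n$. Condition (C5) is the beta-min condition for thresholding the oracle least squares fit. If $\log s=o(\log p)$, it follows from $n\ge(1+\varepsilon)n^*$ with a smaller margin.

Let $\bar k$ be the first $k\in\{0,\dots,s\}$ with $\beta_{k+1}^2\le(1-\varepsilon)f(k)$. The following lemma makes Section 3.1 rigorous. It and the next two theorems apply to both algorithms.

**Lemma 3.** *Assume (C1)–(C4), let $\eta>0$ be a sufficiently small constant, and put $i_t=\#\{j:|\beta_j|\ge(1+\eta)\tau_t\}$. With probability tending to one, simultaneously for all $t\ge1$,*
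$$\sum_{j>\bar k}\phi_j^{(t)}=o(n/\log p),\qquad 
\tau_{t+1}^2\le(1+o(1))f(i_t)+o(\tau_t^2).$$

**Theorem 4 (Consistency above the threshold).** *Assume (C1)–(C5) and $n\ge(1+\varepsilon)n^*$. There is $T=O(\log(n+\|\beta\|^2))$ such that*
$$\inf_{t\ge T}q_t(S)\overset{P}{\longrightarrow}1 .$$
*In particular, $P(\hat S_t=S\text{ for all }t\ge T)\to1$.*

**Theorem 5 (Failure below the threshold).** *Assume (C1)–(C5) and $n\le(1-\varepsilon)n^*$. Then $\bar k<s$, and*
$$\sup_{t\ge1}\ \frac{\sum_{j>\bar k}\phi_j^{(t)}\beta_j^2}{\sum_{j>\bar k}\beta_j^2}\overset{P}{\longrightarrow}0 .$$
*In particular, $P(\hat S_t=S\text{ for some }t\ge1)\to0$.*

### 3.3 Optimality

Define $\Gamma(\beta)=\max_{k<s}R_k/\beta_{k+1}^2$, so that $n^*\le s+2L\Gamma(\beta)$. Equal magnitudes give $\Gamma=s+\sigma^2/\beta_s^2$. The geometric profile
$$\beta_j^2=\sigma^2g(1+g)^{s-j}\tag{2}$$
gives $\Gamma=1+1/g$. If $g\to0$, this is asymptotic to $s/\log(1+\|\beta\|^2/\sigma^2)$. For example, when $\|\beta\|^2/\sigma^2=p^{\alpha}$ and $s\gg\log p$, we get $n^*\sim(1+2\ell/\alpha)s$.

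Let $\mathcal B_n$ be the set of vectors with exactly $s$ nonzero entries, in arbitrary positions, such that $\Gamma(\beta)\le\Gamma_n$ and $\|\beta\|^2\le\sigma^2p^{3/\varepsilon}$.

**Theorem 6 (Minimax sample size).** *Assume (C1), $1\le s\le(1-\varepsilon)n$, $\log p=o(n)$ and $\log n=o(\log p)$.*

*(a) Suppose $n-s\ge(1+\varepsilon)\,2\Gamma_n\log p$. Run Algorithm B under (C4)(i) with $\ell=1+\varepsilon/2$ and $v_1=p^{3/\varepsilon}$. Then $\sup_{\beta\in\mathcal B_n}P(\hat S_T\ne S)\to0$ for some $T=O(\log p)$.*

*(b) Suppose $n-s\le(1-\varepsilon)\,2\Gamma_n\log p$. Then every selector $\hat S$ satisfies $\liminf_n\sup_{\beta\in\mathcal B_n}P(\hat S\ne S)\ge\varepsilon/2$.*

The minimax threshold is thus $s+2\Gamma_n\log p$, and a polynomial-time algorithm reaches it without knowing $s$ or $\Gamma_n$. An additive $s$ also appears in the necessary condition of Fletcher, Rangan and Goyal (2009) for maximum likelihood. Part (b) applies to all procedures.

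Finally, the cascade depends on estimating the variance. Supplying its true value can destroy the algorithm.

**Proposition 7.** *Assume (C1)–(C3), (C4)(i), $\log v_1=O(\log p)$ and $\log p\ll\|\beta\|^2/\sigma^2\le p^2/n^3$. Run Algorithm A with $\hat\sigma_t^2=\sigma^2$ for all $t\ge0$. With probability tending to one, $\hat S_t$ is empty for every odd $t$ and has $(1-o(1))p$ elements for every even $t$.*

## 4. Conclusions

On Gaussian designs with $p\gg n$, the batch-wise algorithm does its work after the first step. Without freezing, it selects variables by a cascade whose success is decided by $n^*$. A degrees-of-freedom correction extends this to proportional sparsity and gives the minimax threshold of Theorem 6.

Our results are asymptotic and assume independent columns. We do not determine the threshold of the uncorrected algorithm when $s\asymp n$. We also do not claim optimal constants when $p$ is polynomial in $n$, where Takeuchi's squared-error threshold has $\log(p/s)$ in place of $\log p$.

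## Appendix A. Analysis of One Iteration

### A.1 Properties of the Design

Put $h=\log p$ and $N=\{s+1,\dots,p\}$, and define
$$\omega=\max\{h/n,\,1/h\}^{1/8},\qquad K=\lceil\omega^3n\rceil,\qquad\kappa=\lceil\omega^2n/h\rceil .$$
For Algorithm A, include $s/n$ in the maximum. Then $\omega\to0$, $\kappa\to\infty$, $\kappa\le K$ and $\max\{h,n/h\}\le\omega^8n$.

We treat the noise as an extra column that is never selected. Write $e=\beta_0X_0$ with $\beta_0=\|e\|/\sqrt n$. Then $X_0$ has the same law as the other columns and is independent of them and of $\beta_0$. A product $Xx$ includes coordinate $0$ when $x$ has one.

Call $T\subset[p]$ *small* if $|T\cap S|\le K$ and $|T\cap N|\le\kappa$. Put $\|v\|_*=\max_{T\text{ small}}\|v_T\|$. Any $w\in[0,1]^p$ with $\sum_Sw_j\le K$ and $\sum_Nw_j\le\kappa$ is a convex combination of indicators of small sets. Hence
$$\sum_jw_jv_j^2\le\|v\|_*^2.\tag{3}$$

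Let $\mathcal A$ consist of the sets $A\subset S$ whose symmetric difference with some $[k]$, $0\le k\le s$, has size at most $2K$. For such $A$, let $P_A$ project onto the orthogonal complement of the columns in $A$, and put $n_A=n-|A|$. For $T\subset[p]\setminus A$, let $E_{A,T}$ be spanned by $\beta_{(S\cup\{0\})\setminus A}$ and the coordinate vectors in $T$.

Finally, put $b^2=(1+\ell)h$ and $\psi(x)=\min\{1,e^{(x^2-b^2)/2}\}$.

**Lemma 8.** *Under (C1) and (C2), the following hold with probability tending to one.*

**(E1)** *$\beta_0=(1+o(1))\sigma$, and the eigenvalues of $XX^T$ lie in $[p/2,2p]$. For all $T\subset N$ with $|T|\le2\kappa$, the singular values of $X_{\{0\}\cup S\cup T}$ lie in $[c\sqrt n,C\sqrt n]$.*

**(E2)** *For $A\in\mathcal A$, any union $T$ of two small sets disjoint from $A$, and $x,x'\in E_{A,T}$,*
$$|x'^TX^TP_AXx-n_Ax'^Tx|\le C\omega n\|x\|\|x'\|.$$

**(E3)** *For $A\in\mathcal A$ and small $D\subset S\setminus A$, the unit sphere of $P_AXE_{A,D}$ has an $\omega$-net all of whose points $u_0$ satisfy $\sum_{j\in N}\psi(X_j^Tu_0)\le\kappa/2$.*

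*Proof.* The columns are standard Gaussian vectors rescaled by factors that are uniformly $1+o(1)$. For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound over the $e^{o(n)}$ sets $T$ gives the last part of (E1). The same bound for the transpose gives the eigenvalues of $XX^T$.

For (E2), condition on $\beta_0$ and $X_A$, and fix a unit $x\in E_{A,T}$. The function $F=\|P_AXx\|$ is $1$-Lipschitz in the remaining columns, and $EF^2=n_A$. On a product of spheres of radius $\sqrt n$ in $\mathbb R^n$, such a function satisfies $P(|F-EF|>t)\le2e^{-ct^2}$ (Ledoux, 2001). Since $K\log(en/K)=o(\omega^2n)$, there are $e^{O(\omega^2n)}$ pairs $(A,T)$. Each subspace has dimension $O(K)$. Taking $t=C\omega\sqrt n$ and a union bound over $1/4$-nets proves (E2).

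For a fixed unit $u$ we have $P(|X_j^Tu|>t)\le2e^{-t^2/2}$. Integrating this bound gives
$$\sum_{j\in N}E\psi(X_j^Tu)\le p(1+b^2)e^{-b^2/2}\le p^{-c}.\tag{4}$$
Since $0\le\psi\le1$, independence gives $E\exp\{ch\sum_N\psi(X_j^Tu)\}\le \exp(1)$. The sum therefore exceeds $\kappa/2$ with probability at most $\exp(1-c\omega^2n/2)$. The nets in (E3) can be chosen independently of $X_N$. Together they have at most $\exp\{CK\log(1/\omega)\}=e^{o(\omega^2n)}$ points, which proves (E3). ∎

We work on these events from now on. Suppose $\sum_N\phi_j\le\kappa$ and $m=\Phi\mu$. Then $m_N$ is an average of restrictions of $\mu$ to small subsets of $N$, with mean squared norm $M^2=\sum_N\phi_j\mu_j^2$. For $A\in\mathcal A$ and small $T$ disjoint from $A$, Jensen's inequality gives
$$\|Xm_N\|\le C\sqrt nM,\qquad\|(X^TP_AXm_N-n_Am_N)_T\|\le C\omega nM.\tag{5}$$

### A.2 The Update of the Means

Call $\phi$ *regular* if $\sum_N\phi_j\le\kappa$ and, for some $0\le k\le s$,
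$$\sum_{j\le k}(1-\phi_j)+\sum_{k<j\le s}\phi_j\le\omega^7n .$$
Put $U(\phi)=\sigma^2+\sum_S(1-\phi_j)\beta_j^2$. At a regular $\phi$, both algorithms use an $a\le n$ with $|a-n+\|\phi\|_1|\le\omega n$. In particular $a\asymp n$ and $L_t=(1+o(1))L$.

**Lemma 9.** *Assume (C3). Let $\phi$ be regular, let $a$ be as above, and let $\mu$ minimize $Q_a(\phi,\cdot)$. Write $d=a+1/v_1$ and $U=U(\phi)$. Then:*

1. *$\|\mu-\beta\|_*\le C\omega\sqrt U$.*
2. *$Q_a(\phi,\mu)=(1+o(1))aU$.*
3. *For some $A\in\mathcal A$ and small $D\subset S\setminus A$, there is a nonzero $u\in P_AXE_{A,D}$ with $\|u\|^2\le(1+o(1))aU$ and $\|(d\mu-X^Tu)_N\|_*\le C\omega^2n\sqrt U$.*

*Proof.* Put $m=\Phi\mu$ and $r=y-Xm$. The normal equations are
$$X_j^Tr=\{a(1-\phi_j)+1/v_1\}\mu_j=d\mu_j-am_j.\tag{6}$$

*A first bound.* By (E1) and (C3), $Q_a(\phi,\mu)\le Q_a(\phi,\beta)\le CnU$. Hence $\|r\|^2\le CnU$ and $\sum_j\phi_j(1-\phi_j)\mu_j^2\le CU$. By (5), the irrelevant variables with $\phi_j\le1/2$ contribute a vector of norm $O(\sqrt{nU})$ to $r$. There are at most $2\kappa$ other irrelevant variables. The lower singular value bound in (E1) now gives
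$$\|(\beta-m)_S\|^2+\sum_N\phi_j\mu_j^2\le CU.\tag{7}$$

*Decomposing the residual.* Partition $S$ into
$$A=\{j:\phi_j\ge1-\omega^4\},\qquad Z=\{j:\phi_j\le\omega^4\},\qquad D=S\setminus(A\cup Z).$$
Regularity gives $|D|\le K$ and $|A\triangle[k]|\le K$. By (6) and the bound on $Q_a$,
$$\|X_A^Tr\|^2\le C\omega^4n^2U,\qquad\|m_Z\|^2\le C\omega^4U .$$

For a small set $T$, put $A'=A\setminus T\in\mathcal A$. Then $|n_{A'}-a|\le2\omega n$. By (E1), $\|(I-P_{A'})r\|\le C\|X_A^Tr\|/\sqrt n$. Consequently
$$r=P_{A'}Xx-P_{A'}Xm_N+\delta,\qquad\|\delta\|\le C\omega^2\sqrt{nU},\tag{8}$$
where
$$x=\beta_{Z\cup\{0\}}+(\beta-m)_{D\cup(A\cap T)}\in E_{A',D\cup T},\qquad\|x\|^2\le CU .$$

*Part 1.* Multiply (8) by $X_T^T$, and use (E1), (E2) and (5)–(7). This gives
$$\|(d\mu-am)_T-a(\beta-m)_T\|\le C\omega n\sqrt U .$$
The terms in $m$ cancel. Since $\|(d-a)\beta\|=\|\beta\|/v_1=o(\sqrt n)$, part 1 follows.

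*Part 3.* Take $T\subset N$, so that $A'=A$, and put $u=P_AXx$. This vector does not depend on $T$, and it is nonzero by (E2). Part 1 and (3) improve (7) to $\sum_N\phi_j\mu_j^2\le C\omega^2U$. Repeating the last calculation with this bound gives
$$\|(d\mu-X^Tu)_T\|\le C\omega^2n\sqrt U .$$

The vector $x$ is within $C\omega\sqrt U$ of the vector with entries $\beta_0$ and $(1-\phi_j)\beta_j$, $j\in S$. On $D$ this follows from part 1, and on $A$ and $Z$ from their definitions. By (E2),
$$\|u\|^2=a\Big\{\sigma^2+\sum_S(1-\phi_j)^2\beta_j^2\Big\}+o(nU),$$
which completes part 3.

*Part 2.* By (5) and (8), $\|r\|^2=\|u\|^2+o(nU)$. By part 1 and (3) with weights $\phi_j(1-\phi_j)$,
$$\sum_j\phi_j(1-\phi_j)\mu_j^2=\sum_S\phi_j(1-\phi_j)\beta_j^2+o(U).$$
Finally, $\sum_j\phi_j\mu_j^2/v_1\le C(\|\beta\|^2+U)/v_1=o(nU)$. Adding the three terms proves part 2. ∎

Part 2 shows that, for both algorithms, a regular $\phi^{(t)}$ with $t\ge1$ satisfies
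$$\hat\sigma_t^2\ge(1-o(1))U(\phi^{(t)}).\tag{9}$$
For Algorithm A this uses $Q_n(\phi^{(t)},\mu^{(t-1)})\ge Q_n(\phi^{(t)},\mu^{(t)})$.

### A.3 The Update of the Inclusion Probabilities

Choose $c_0>0$ with $\sqrt{2L_t}-b\ge3c_0\sqrt h$. We use the implication
$$|z|\le(1+o(1))|g|+2c_0\sqrt h\quad\Longrightarrow\quad\operatorname{Logit}^{-1}(z^2/2-L_t)\le\psi(g).\tag{10}$$
It is trivial if $|g|\ge b$. Otherwise $|z|\le|g|+\sqrt{2L_t}-b$, and hence $z^2-2L_t\le g^2-b^2$.

**Lemma 10.** *Let $t\ge1$ and let $\phi^{(t)}$ be regular. Write $\phi^+=\phi^{(t+1)}$, and drop the index $t$ elsewhere. For fixed $\eta\in(0,1)$,*
$$\sum_N\phi_j^+\le\kappa,\qquad
\sum_{j\in S:\,|\beta_j|\le(1-\eta)\tau}\phi_j^+\le C\kappa,\qquad
\sum_{|\beta_j|\ge(1+\eta)\tau}(1-\phi_j^+)\beta_j^2\le C\omega^2\hat\sigma^2 .$$

*Proof.* Put $z_j=\sqrt d\,\mu_j/\hat\sigma$. Take $u$ from Lemma 9, and let $u_0$ be a point of the net in (E3) within $\omega$ of $u/\|u\|$. By (E2),
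$$\|(X^T(u/\|u\|-u_0))_N\|_*\le C\omega^2\sqrt n .$$
Together with Lemma 9 and (9), this gives, for $j\in N$,
$$|z_j|\le(1+o(1))|X_j^Tu_0|+|w_j|,\qquad\|w_N\|_*\le C\omega^2\sqrt n .$$
Only $O(\omega^4n/h)=o(\kappa)$ indices can have $|w_j|>2c_0\sqrt h$. Applying (10) and (E3) to the others proves the first bound.

Call $j\in S$ *bad* if $|\mu_j-\beta_j|>(\eta/4)\max(\tau,|\beta_j|)$. We have $\tau^2\asymp h\hat\sigma^2/n$ and $\|\mu-\beta\|_*\le C\omega\hat\sigma$. So there are fewer than $K$ bad indices, and
$$\sum_{j\text{ bad}}\max(\tau^2,\beta_j^2)\le C\omega^2\hat\sigma^2 .$$
In particular, there are $O(\kappa)$ of them.

For the remaining indices use $\operatorname{Logit}\phi_j^+=L_t(\mu_j^2/\tau^2-1)$. If $|\beta_j|\le(1-\eta)\tau$, then $\phi_j^+\le p^{-c}$. If $|\beta_j|\ge(1+\eta)\tau$, then $|\mu_j|\ge(1+\eta/2)\tau$, and
$$(1-\phi_j^+)\beta_j^2\le2\mu_j^2e^{-L_t(\mu_j^2/\tau^2-1)}\le C\tau^2p^{-c}.$$
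Summing over at most $n$ indices, and using $\omega^8\ge1/h$, proves the other two bounds. ∎

## Appendix B. Proofs for Sections 2 and 3

### B.1 Proof of Proposition 1

The first mean is $\mu^{(0)}=X^T(XX^T+I/v_1)^{-1}y$. Since $XX^T\succeq(p/2)I$ with probability tending to one, $|\mu_j^{(0)}|\le2\sqrt n\|y\|/p$. Therefore
$$d_0(\mu_j^{(0)})^2/\hat\sigma_0^2\le4(p+1)n^2/p^2\le5,$$
while $L_0\to\infty$. ∎

### B.2 Proof of Lemma 3

We show by induction that $\phi^{(t)}$ is regular and that $\sum_{j>\bar k}\phi_j^{(t)}\le C\kappa$.

*The first step.* By (E1), $\|\mu^{(0)}\|^2\le2\|y\|^2/p$. The scores $z_j=\sqrt{d_0}\,\mu_j^{(0)}/\hat\sigma_0$ thus satisfy $\sum_jz_j^2\le3n^2/p$. Only $o(\kappa)$ of them exceed $2c_0\sqrt h$ in magnitude, because $n/p\le p^{-c}$. By (10) with $g=0$, the others contribute $o(1)$ to $\|\phi^{(1)}\|_1$. Hence $\|\phi^{(1)}\|_1\le\kappa$, and both claims hold at $t=1$.

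We also record that
$$\hat\sigma_1^2\le C(\sigma^2+\|\beta\|^2).\tag{11}$$
For Algorithm B this follows from Lemma 9. For Algorithm A it follows from $Q_n(\phi^{(1)},\mu^{(0)})\le2\|y\|^2+Cp\|\mu^{(0)}\|^2$.

*The threshold stays above $|\beta_{\bar k+1}|$.* Assume the claims at time $t$, and drop the index $t$. Since $\beta_{\bar k+1}^2\le ChR_{\bar k}/n$,
$$\sum_{j>\bar k}\phi_j\beta_j^2\le C\omega^2R_{\bar k}.\tag{12}$$
Put $v=\sum_{j\le\bar k}(1-\phi_j)$. Then
$$U(\phi)\ge(1-o(1))R_{\bar k}+v\beta_{\bar k+1}^2,\qquad d\le n-\bar k+v+2\omega n .$$
By (9) and the definition of $\bar k$, we get $\tau^2\ge(1-o(1))\beta_{\bar k+1}^2/(1-\varepsilon)$. For small $\eta$, therefore, $|\beta_{\bar k+1}|\le(1-\eta)\tau$. Lemma 10 gives $\sum_{j>\bar k}\phi_j^+\le C\kappa$, with a constant that does not depend on the one at time $t$.

*The next state is regular.* Let $J$ be the number of indices with $(1-\eta)\tau<|\beta_j|<(1+\eta)\tau$, and write $i=i_t$. If $J>0$, then $i<\bar k$, so
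$$(1-\varepsilon)\,\frac{2LJ(1-\eta)^2\tau^2}{n}\le(1-\varepsilon)f(i)<\beta_{i+1}^2<(1+\eta)^2\tau^2 .$$
Hence $J\le Cn/h$. By Lemma 10, $\phi^+$ is within $Cn/h\le\omega^7n$ of the indicator of $[i]$ in $\ell_1$ norm, and it is regular. This closes the induction. It also gives
$$d_{t+1}=n-i+o(n),\qquad U(\phi^+)\le R_i+C\omega^2\hat\sigma_t^2.\tag{13}$$

*The next variance.* We claim that
$$\hat\sigma_{t+1}^2\le(1+o(1))U(\phi^+)+o(\hat\sigma_t^2).\tag{14}$$
For Algorithm B this is Lemma 9. For Algorithm A the set $S$ is small, so (E2) with $A=\emptyset$ gives $Q_n(\phi^+,\beta)\le(1+o(1))nU(\phi^+)$. The function $Q_n(\phi^+,\cdot)^{1/2}$ is the norm of an affine map. The triangle inequality, (3), (5) and (E1) give
$$Q_n(\phi^+,\mu)^{1/2}\le Q_n(\phi^+,\beta)^{1/2}+C\sqrt n\,\|\mu-\beta\|_* .$$
Lemma 9 and $\|\phi^+\|_1=o(n)$ now yield (14). Combining (13) and (14) proves the recursion for $\tau_t$. ∎

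### B.3 Proof of Theorem 4

*Descent.* The hypothesis gives $\beta_{k+1}^2\ge(1+\varepsilon)f(k)$ for all $k<s$. Put $\tau_*^2=f(s)=2L\sigma^2/(n-s)$. If $i_t<s$, then $f(i_t)\le(1+\eta)^2\tau_t^2/(1+\varepsilon)$. For small $\eta$, Lemma 3 therefore gives
$$\tau_{t+1}^2\le\max\{(1-c)\tau_t^2,\ (1+\eta)\tau_*^2+\eta\tau_t^2\}.$$
By (11), $\tau_t^2\le(1+3\eta)\tau_*^2$ for all $t\ge T_1=C\log(2+\|\beta\|^2/\sigma^2)$. Condition (C5) then gives $i_t=s$. By Lemma 10, (9) and (14), for all $t>T_1$,
$$\sum_S(1-\phi_j^{(t)})\beta_j^2\le C\omega^2\sigma^2,\qquad
\hat\sigma_t^2=(1+o(1))\sigma^2,\qquad d_t=(1+o(1))(n-s).\tag{15}$$

It remains to remove the last few errors. We contract towards the oracle fit, as in analyses of hard thresholding such as Zhang et al. (2025).

*The oracle fit.* Let $\hat\beta$ be the least squares estimate on $S$. Put
$$r^\circ=P_Se,\qquad g_j=X_j^Tr^\circ/\|r^\circ\|\ \ (j\in N),\qquad x_j=|\hat\beta_j|/\tau_*\ \ (j\in S).$$
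Also put $x_*^2=(1+\eta)/(1-4\eta)$ and $\rho=\sqrt{(\log s)/L}+\eta$. For small $\eta$ we have $\rho\le1-4\eta$, and (C5) gives $|\beta_j|/\tau_*\ge x_*+(1+\varepsilon)\rho$ on $S$.

Given $X$, the variable $\hat\beta_j/\tau_*$ is normal with mean $\beta_j/\tau_*$. Its variance is $\sigma^2/(\tau_*^2\|P_{S\setminus\{j\}}X_j\|^2)$. By (E2), this is at most $(1+o(1))/(2L)$ for all $j\in S$, on an event that depends only on $X$ and has probability tending to one. On that event,
$$E\big[e^{-2L\rho(x_j-x_*)}\mid X\big]\le e^{-L\rho^2}\le s^{-1}e^{-\eta^2L}.$$
By Markov's inequality and (4), with probability tending to one,
$$\sum_Se^{-2L\rho(x_j-x_*)}=o(1),\qquad\sum_N\psi(g_j)=o(1).\tag{16}$$
In particular, $x_j>x_*$ on $S$ and $|g_j|<b$ on $N$. With probability tending to one we also have $\|r^\circ\|^2=(1+o(1))(n-s)\sigma^2$ and $\max_S|\hat\beta_j-\beta_j|\le C\tau_*$.

Define
$$H_t=\sum_N\phi_j^{(t)}+\sum_S(1-\phi_j^{(t)})x_j^2 .$$
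Then $q_t(S)\ge1-H_t$. By (15) and regularity, $H_t\le C\kappa$ for $t>T_1$.

*Contraction of the means.* Fix $t>T_1$ and drop the index. Put $\zeta_j=\hat\beta_j$ on $S$ and $\zeta_j=X_j^Tr^\circ/d$ on $N$, so that $|\zeta_j|\le\tau_*$ on $N$. Let $\Delta=\mu-\zeta$, $w=\hat\beta-m$ and $B^2=\tau_*^2H+\|\Delta\|_*^2$. Since $r=r^\circ+Xw$, equation (6) becomes
$$X^TXw=d\Delta+aw+\hat\beta/v_1.\tag{17}$$

Let $A=\{j\in S:\phi_j\ge1-\omega^4\}$. Then $|S\setminus A|\le C\kappa/\omega^4\le K$. For a small set $T$, put $A'=A\setminus T$. On $S$ we have $w_j=(1-\phi_j)\zeta_j-\phi_j\Delta_j$, so (3) gives
$$\|w_{S\setminus A'}\|^2+\sum_N\phi_j\mu_j^2+\sum_S(1-\phi_j)\mu_j^2\le CB^2 .$$
By (E2) and (5), $\|(X^TP_{A'}Xw-aw)_T\|\le C\omega nB$. Next, $(I-P_{A'})Xw=(I-P_{A'})r$. By (E1) and (6),
$$\|X_T^T(I-P_{A'})Xw\|\le C\|X_A^Tr\|\le C\omega^2nB+C\|\mu_A\|/v_1 .$$

By (7), (E1) and (C3), $(\|\mu_A\|+\|\hat\beta\|)/v_1\le C(\|\beta\|+\sigma)/v_1=o(\sqrt n)$. Substituting in (17) and maximizing over $T$ gives $\|\Delta\|_*\le C\omega B+o(\tau_*)$. Hence
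$$\|\Delta\|_*^2\le\tau_*^2\{C\omega^2H+o(1)\}.\tag{18}$$

*Contraction of the probabilities.* Call $j$ *bad* if $|\Delta_j|>\eta\max(\tau_*,|\zeta_j|)$. Since $H\le C\kappa$, (18) shows that there are $o(\kappa)$ bad indices. They form a small set, so their total contribution to $H_{t+1}$ is at most $C\omega^2H_t+o(1)$.

For any other $j\in N$, (10) gives $\phi_j^+\le\psi(g_j)$ when $\eta$ is small. For any other $j\in S$, we have $|\mu_j|\ge(1-\eta)|\hat\beta_j|$. Using $x_j^2\le e^{\eta Lx_j^2}$,
$$(1-\phi_j^+)x_j^2\le e^{L(1+\eta)-L(1-4\eta)x_j^2}\le e^{-2L\rho(x_j-x_*)}.$$
By (16), these two groups contribute $o(1)$. Therefore
$$H_{t+1}\le C\omega^2H_t+o(1),$$
uniformly in $t>T_1$. It follows that $H_t=o(1)$ for all $t\ge T_1+1+\log n$. ∎

### B.4 Proof of Theorem 5

The hypothesis gives $\beta_{k+1}^2\le(1-\varepsilon)f(k)$ for some $k<s$, so $\bar k<s$. By (C5),
$$\sigma^2\le\frac{(n-s)\beta_s^2}{2L}\le\frac{(n-\bar k)\beta_{\bar k+1}^2}{2L}\le(1-\varepsilon)R_{\bar k}.$$
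Thus $\sum_{j>\bar k}\beta_j^2\ge\varepsilon R_{\bar k}$. The result follows from (12), which holds for all $t\ge1$. ∎

### B.5 Proof of Theorem 6

*(a)* For $\beta\in\mathcal B_n$ we have $n^*\le s+(n-s)\ell/(1+\varepsilon)\le(1-c)n$. Since $\sigma^2/\beta_s^2\le\Gamma_n$ and $\log s=o(L)$, condition (C5) holds with a smaller margin. The other conditions are immediate. Theorem 4 applies to every sequence of vectors in $\mathcal B_n$ with a common $T=O(\log p)$, which gives the uniform statement.

*(b)* Define $\Gamma'$ by $n-s=2(1-\varepsilon/2)\Gamma'h$. Then $\Gamma'\asymp n/h$ and $\Gamma'\le(1-c)\Gamma_n$. Let $\beta^\circ$ be the positive profile (2) with $g=1/(\Gamma'-1)$. It satisfies
$$\Gamma(\beta^\circ)=\Gamma',\qquad\beta_s^\circ\asymp\sqrt{h/n},\qquad\|\beta^\circ\|^2\le\sigma^2p^{2/\varepsilon}.$$

Put $A=[s-1]$ and $\vartheta=(h/\log n)^{1/4}\to\infty$. Draw $\beta_j\sim N(\beta_j^\circ,\vartheta^2\sigma^2/n)$ independently for $j\in A$. Place $\beta_s^\circ$ at a uniform position $J\in\{s,\dots,p\}$, and set the other entries to zero. With probability tending to one, every perturbation is $o(\beta_s^\circ)$. The sorted magnitudes then change by factors $1+o(1)$, so $\beta\in\mathcal B_n$.

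Given $(X,J)$, the response is normal with mean $X\beta_A^\circ+\beta_s^\circ X_J$ and covariance $\sigma^2\Sigma$, where $\Sigma=I+\vartheta^2X_AX_A^T/n$. Comparing with the normal law that omits $X_J$ bounds the mutual information:
$$I(J;y\mid X)\le\frac{(\beta_s^\circ)^2}{2\sigma^2}\,E\operatorname{tr}\Sigma^{-1}.$$
We always have $\operatorname{tr}\Sigma^{-1}\le n$. Under (E1), it is at most $n-s+1+s/(c\vartheta^2)$. Hence $I(J;y\mid X)\le(1-\varepsilon/2+o(1))h$. By Fano's inequality, every estimator of $J$ errs with probability at least $\varepsilon/2-o(1)$. A correct selector determines $J$, and (b) follows. ∎

### B.6 Proof of Proposition 7

Put $c_j=n(1-\phi_j)+1/v_1$ and $W=\operatorname{diag}(\phi_j/c_j)$. By (6),
$$r=(I+XWX^T)^{-1}y,\qquad\mu_j=X_j^Tr/c_j .$$
By (E1), $\|y\|^2\asymp n\|\beta\|^2$. Choose $\eta_n\to0$ with $\eta_n\ge1/h$ and $\eta_n^2\|\beta\|^2/h\to\infty$.

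Two further events have probability tending to one. First, $|X_j^Ty|\ge2\eta_n\|y\|$ for all but $o(p)$ indices, since $X_N$ is independent of $y$. Second, for a small constant $\gamma>0$, every set $F$ of at least $(1-\gamma)p$ columns satisfies $X_FX_F^T\succeq(p/4)I$. Indeed, the Gaussian singular value bound and a union bound give $\|X_{F^c}\|_{\rm op}^2\le C\{n+\gamma p\log(1/\gamma)\}$ for all such $F$.

Suppose $1-\phi_j\le1/(nv_1)$ for all but $\gamma p$ indices, as at the start. Then $XWX^T\succeq(v_1p/16)I$. Since $c_j\ge1/v_1$, we get $|\mu_j|\le16\sqrt n\|y\|/p$. Thus $d\mu_j^2/\sigma^2\le C$, and $\max_j\phi_j^+\le Cp^{-\ell}$.

Now suppose $\max_j\phi_j\le Cp^{-\ell}$. Then $\|r-y\|\le p^{1-\ell}\|y\|$. By (E1), $|X_j^T(r-y)|\le\eta_n\|y\|$ for all but $o(p)$ indices. So all but $o(p)$ indices satisfy
$$d\mu_j^2/\sigma^2\ge c\eta_n^2\|\beta\|^2\gg h,$$
and for these $1-\phi_j^+\le1/(nv_1)$. The two cases therefore alternate forever. ∎
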